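# Measurement Lower Bounds for Sparse Self-Calibration with Band-Limited Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of measurements $M$ needed to estimate a $K$-sparse signal $c\in\mathbb C^{N_c}$ and gain parameters $b\in\mathbb C^{N_b}$ from $y=\mathrm{Diag}(Hb)Ac+w$. Here $H$ holds the first $N_b$ DFT columns, and $A$ and the nonzero entries of $c$ are complex Gaussian. Experiments of Parker and Schniter with P-BiG-AMP suggested that $M\propto N_b+K$ suffices. We prove that this law fails in the complex model for two classes of estimators. Under an explicit prior on $b$, and up to logarithmic factors, degree-$D$ polynomials in $A$ need $M\gtrsim D^{-3/2}\sqrt{N_b}\min(K,\sqrt{N_c})$, and algorithms that use $T$ adaptive matrix-vector products need $M\gtrsim N_bK/T$. The second bound assumes $N_c\gg T^3M^2$ and $T\log(2+N_b\,\mathrm{SNR})\ll K$. It covers scalar-variance P-BiG-AMP with the row and column energies of $A$ replaced by their means. For polylogarithmic $D$ and $T$ and $\mathrm{SNR}\ge1$, polynomial-time estimators match both bounds up to logarithms and the counting term $N_b+K$. For Gaussian $b$, both lower bounds hold with $N_b$ replaced by $N_b^\gamma$, for an absolute constant $\gamma>0$. The main step shows that the Fourier magnitudes of a complex Gaussian vector allow only polynomially small correlation with that vector.

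## I. Introduction

### A. Motivation

In *sparse self-calibration* [2], a sparse signal is measured by sensors whose unknown gains lie in a known subspace:

$$y=\mathrm{Diag}(Hb)Ac+w\in\mathbb C^M. \tag{1}$$

For slowly varying gains, the usual choice is $H_{mk}=x_m^k$, with $x_m=e^{2\pi\mathrm im/M}$ and $0\le k<N_b\le M$. The gains $g=Hb$ are then samples $g_m=B(x_m)$ of the polynomial $B(x)=\sum_kb_kx^k$.

The convex program SparseLift [2] is guaranteed to succeed with about $N_bK$ measurements. Parker and Schniter [1, Sec. V-B] ran parametric bilinear generalized approximate message passing (P-BiG-AMP) on this problem with $M=128$ and $N_c=256$. From the observed phase transition they suggested the much weaker condition $M\gtrsim N_b+K$. We ask how far this *additive law* extends.

We take $A$, $b$ and $c$ complex, as P-BiG-AMP allows. The experiment in [1] draws them real while keeping $H$ complex, and that case has a shortcut. Without noise, $\bar y_mB(x_m)$ is real for every $m$. If a real polynomial $\tilde B$ of degree below $N_b$ satisfies the same linear equations and $M\ge2N_b-1$, then $\tilde B(x)B(1/x)\equiv\tilde B(1/x)B(x)$. Since $B$ is almost surely coprime to its reversal, $\tilde B\propto B$. Thus $y$ alone determines the gains, and only ordinary compressive sensing remains.

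### B. Approach

In the complex model, $y$ alone reveals at most the magnitudes $|g_m|$. A lower bound must still account for them, because generic magnitude measurements would determine $b$ up to phase. For DFT gains, one can reflect a zero of $B$ across the unit circle without changing $|g|$. However, reflecting a zero near the circle barely changes $b$, so counting the ambiguities is not enough.

We show that reflections leave the phases of $g$ spread over many directions. We quantify this by a *phase dimension* $N_e$ and prove three results.

1. An explicit prior with nearly constant gain magnitudes has $N_e\gtrsim N_b/\log^4N_b$. The Gaussian prior has $N_e\ge N_b^\gamma$ (Theorem 1).
2. Algorithms with $T$ matrix-vector products need $M\log M\gtrsim KN_e/T$, provided $N_c\gg T^3M^2$ and $T\log(2+N_b\,\mathrm{SNR})\ll K$ (Theorem 2).
3. Degree-$D$ polynomials in $A$ need $M\gtrsim D^{-3/2}\sqrt{N_e}\min(K,\sqrt{N_c})$, even without noise (Theorem 3).

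Well below these thresholds, the estimators are asymptotically no better than the zero estimate. The bounds use no complexity conjecture, and they concern these two classes only. Proposition 1 gives upper bounds that match them for the explicit prior.

### C. Relation to Previous Work

Consider first recovery guarantees. Those of Ling and Strohmer [2] and Flinth [3] scale as $N_bK$ up to logarithms. Lee et al. [4] obtain nearly additive scaling for Gaussian dictionaries and strongly peaked vectors. Oymak et al. [5] prove lower bounds for combinations of norm penalties under unstructured measurements, and Schülke et al. [6] give a replica analysis of P-BiG-AMP for unstructured measurements. We know of no earlier lower bound for (1) that exceeds the counting bound polynomially and applies beyond particular convex programs.

Next consider mixed sparse regression and sparse phase retrieval, where every measurement has its own unknown sign. A barrier at $M\approx K^2$ is supported by reductions [7], [9] and by low-degree bounds [8]. These are the closest lower bounds to Theorem 3, whose scaling $M\approx K\sqrt{N_b}$ becomes $M\approx K^2$ at $N_b=M$. The scaling $K\sqrt{N_b}$ also appears in sparse principal component analysis [10], [11], from which we borrow the estimators in Proposition 1. Those models have no counterpart to the information that $|g|$ carries about $b$.

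Finally, consider the tools. Zero reflection is classical in Fourier phase retrieval [12], and the joint density of Gaussian zeros goes back to Hammersley [13]. We decouple an Ising model by the Hubbard–Stratonovich transformation, as in [14]. Truncated likelihoods for adaptive queries come from [15]. Low-degree estimation was formalized in [16], and comparing planted and reference norms of polynomials is related to [17].

### D. Organization and Notation

Section II fixes the model, Section III bounds the phase dimension, and Section IV states the measurement bounds. Section V gives examples and Section VI concludes. The longer proofs are in the appendices.

*Notation:* A bar denotes conjugation, $\circ$ the entrywise product, and $\|\cdot\|$ the Euclidean or spectral norm. $P_{\mathcal V}$ is the projector onto $\mathcal V$. The symbols $C$ and $\kappa$ denote large and small positive absolute constants, which may change between occurrences. We set

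$$d\triangleq N_b-1,\qquad R\triangleq(K^{-2}+N_c^{-1})^{-1/2}\asymp\min(K,\sqrt{N_c}).$$

## II. Preliminaries

### A. Statistical Model

In (1), $A$ is i.i.d. $\mathcal{CN}(0,1)$, $w\sim\mathcal{CN}(0,\nu I)$, and $A,w,b,c$ are independent. We normalize $\|b\|=\|c\|=1$, so that $\mathrm{SNR}=1/\nu$. The support of $c$ is a uniformly random set of size $K\le M$, and its nonzero part is a normalized complex Gaussian vector. Under the *Gaussian prior*, $b$ is also a normalized complex Gaussian vector. Following [1], we score an estimate $\hat X$ by $\mathrm{NMSE}=\|\hat X-bc^T\|_F^2$.

**Lemma 1.** If $c'$ is an independent copy of $c$ and $\rho=c'^Hc$, then for $j\ge1$,

$$\mathrm E|\rho|^{2j}\le(j!)^2N_c^{-1}R^{-2(j-1)}\le(j!)^2R^{-2j}.$$

*Proof.* Expand $\rho^j$ over multi-indices $p$ with $|p|=j$. The entries have independent uniform phases, so $\mathrm E|\rho|^{2j}=\sum_p(j!/p!)^2(\mathrm E|c^p|^2)^2$. If $p$ has $l$ nonzero entries, the Dirichlet moment formula gives $\mathrm E|c^p|^2\le(K/N_c)^lp!/K^j$. There are at most $N_c^l\binom{j-1}{l-1}$ such $p$. Sum over $l$. ∎

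### B. Estimator Classes

Both classes may be randomized and may depend measurably on $y$ in any way.

A *degree-$D$ estimator* has entries that, for each $y$, are polynomials of degree at most $D$ in the real and imaginary parts of $A$.

A *$T$-query estimator* accesses $A$ only through $T$ adaptively chosen products $Aq$ or $A^Hv$. Its other computations are unrestricted.

For (1), the tensor in [1] is $z_m^{(i,j)}=H_{mi}A_{mj}$. An iteration of scalar-variance P-BiG-AMP then uses $A$ through one product with $A$, one product with $A^H$, and the squared norms of its rows and columns. With these squared norms replaced by their means, it costs two queries. Any denoisers, damping, EM tuning and restarts are allowed, provided all products are counted.

### C. Side Information

Assume $g_m\ne0$ almost surely, and write $u_m=g_m/|g_m|$.

**Definition 1.** A prior on $b$ has *phase dimension at least* $N_e>1$ if there is side information $\mathcal F$, jointly distributed with $b$, that determines $|g_1|,\dots,|g_M|$ and with probability at least $1-1/N_e$ satisfies

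$$\mathrm E\{|v^Hu|^{2k}\mid\mathcal F\}\le\big(kM\|v\|^2/N_e\big)^k\quad\text{for all }v\in\mathbb C^M,\ k=1,2,\dots \tag{2}$$

Taking a coordinate vector for $v$ shows that $N_e\le M$. We always take $(b,\mathcal F)$ independent of $(A,c,w)$.

Both lower bounds use the following conditioning. Choose $\eta\geq0$ with $\eta^2\le\min\{1/2,\nu/(2N_b)\}$, put $\alpha=\sqrt{1-\eta^2}$, and define

$$s=\alpha Ac+\eta w',\qquad t=u\circ s, \tag{3}$$

where $w'$ is an independent standard complex Gaussian vector. Since $|g_m|^2\le N_b$, we can generate $y$ by adding further Gaussian noise to $|g|\circ t/\alpha$. We therefore give $(\mathcal F,t)$ to the estimator and fix all auxiliary randomness.

The vector $t$ is standard Gaussian and independent of $(\mathcal F,b,c)$, so revealing it does not change their law. Given $(\mathcal F,t,b,c)$, the matrix $A$ is standard Gaussian conditioned on $\alpha Ac+\eta w'=\bar u\circ t$.

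## III. Phase Dimension of Band-Limited Gains

### A. Reflection of Zeros

Let $z=r\omega$ with $|\omega|=1$ and $r=1-h$. Multiplication by

$$\beta_z(x)=\frac{rx-\omega}{x-r\omega}=1-h\,\frac{x+\omega}{x-r\omega} \tag{4}$$

moves a zero from $z$ to $1/\bar z$. On the unit circle, $|\beta_z|=1$.

We define the *flat prior* as follows. Take $h=2(\log N_b)/d$, start from $(x^d-r^d)/\sqrt{1+r^{2d}}$, and reflect each zero independently with probability $1/2$. Then $\|b\|=1$ and $|g_m|=1+O(N_b^{-2})$.

**Theorem 1.** There are absolute constants $\kappa,\gamma>0$ such that, for all sufficiently large $N_b$ and all $M\ge N_b$:

(a) the flat prior has phase dimension at least $\kappa N_b/\log^4N_b$;

(b) the Gaussian prior has phase dimension at least $N_b^\gamma$.

Both parts reduce to independent reflections.

**Lemma 2.** Fix $z_i=(1-h_i)\omega_i$ with $0<h_i\le1/2$, and unimodular numbers $u_m^0$. Let the set $I$ contain each $i$ independently with probability $p_i$. Suppose that $u_m=u_m^0\prod_{i\in I}\beta_{z_i}(x_m)$, up to a phase common to all $m$. Define

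$$\Theta_{im}=\frac{h_i}{h_i+|x_m-\omega_i|},\qquad \Pi_m=\prod_i\Big(1-p_i(1-p_i)|\beta_{z_i}(x_m)-1|^2\Big).$$

Then $\mathrm E|v^Hu|^{2k}\le\big[Ck\|v\|^2\big(\|\Theta\|^2+\sum_m\Pi_m\big)\big]^k$.

*Proof.* Discard the common phase. Independence gives $|\mathrm Eu_m|^2=\Pi_m$, so $|\mathrm E\,v^Hu|^2\le\|v\|^2\sum_m\Pi_m$. By (4), changing whether $i\in I$ changes $v^Hu$ by at most $C\sum_m\Theta_{im}|v_m|$. The squares of these bounds sum to at most $C\|\Theta\|^2\|v\|^2$. Apply McDiarmid's inequality to the real and imaginary parts, and integrate the tails. ∎

### B. The Flat Prior

Here $\mathcal F$ is trivial and the $\omega_i$ are the $d$th roots of unity. Since $1+\beta_z(x)=(1+r)(x-\omega)/(x-r\omega)$,

$$\Pi_m=(1-h/2)^{2d}\,\frac{|x_m^d-1|^2}{|x_m^d-r^d|^2}\le CN_b^{-2}.$$

For any $\omega$ on the unit circle and any $n$ equally spaced points $x$,

$$\sum_x\frac h{h+|x-\omega|}\le C\big(1+nh\log(2/h)\big). \tag{5}$$

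Thus $\Theta$ has row sums at most $CM\log^2N_b/N_b$ and column sums at most $C\log^2N_b$. Their product bounds $\|\Theta\|^2$, and Lemma 2 proves part (a). ∎

### C. The Gaussian Prior

Under this prior the reflections are dependent. We find their law, select zeros at many distances from the circle, and reveal enough to make the selected reflections independent.

*1) Law of the reflections.* Let $\zeta_1,\dots,\zeta_d$ be the zeros of $B$ in random order. Put $(z_i,\sigma_i)=(\zeta_i,1)$ if $|\zeta_i|<1$, and $(z_i,\sigma_i)=(1/\bar\zeta_i,-1)$ otherwise. The *folded zeros* $z_i$ determine $|B|$ on the circle, because $\|b\|=1$.

The change of variables from the leading coefficient $a$ and the zeros to the coefficients has Jacobian $|a|^{2d}\prod_{i<j}|\zeta_i-\zeta_j|^2$. Integrating $a$ against the Gaussian density shows that the zeros have density proportional to

$$\prod_{i<j}|\zeta_i-\zeta_j|^2\;\Big\|\prod_i(x-\zeta_i)\Big\|_{L^2(|x|=1)}^{-2(d+1)}.$$

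Now fold the zeros. Each exterior zero contributes $|z_i|^{-4}$ from the change of variables, $|z_i|^{-2(d-1)}$ from the first factor, and $|z_i|^{2(d+1)}$ from the second. These cancel. A pair contributes $|z_i-z_j|^2$ if its signs agree and $|1-\bar z_iz_j|^2$ otherwise. Hence, with $\delta(z,z')=|z-z'|/|1-\bar zz'|$,

$$\Pr\{\sigma\mid z\}\propto\prod_{i<j}\delta(z_i,z_j)^{\sigma_i\sigma_j}. \tag{6}$$

Let $O_i$ be the factor by which (6) changes when $\sigma_i$ is flipped. The reversed polynomial $B^\#(x)=x^d\overline{B(1/\bar x)}$ satisfies $|B(x)/B^\#(x)|=\prod_j\delta(x,z_j)^{\sigma_j}$. Letting $x\to z_i$ gives, for $\sigma_i=1$,

$$O_i=\frac{|B^\#(z_i)|^2}{(1-|z_i|^2)^2\,|B'(z_i)|^2}. \tag{7}$$

*2) Selection of zeros.* Fix a large integer constant $\Gamma\ge4$. Consider the scales $h=\Gamma^{-k}$ in $[N_b^{-1/2},N_b^{-1/4}]$. There are $\ell\asymp\log N_b$ of them. At scale $h$, place discs of radius $h/10$ at the points $(1-h)e^{2\pi\mathrm ijh}$, $0\le j<1/h$. In each disc containing a folded zero, call the one nearest the center *active*. This selection does not use the signs.

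**Lemma 3.** Fix $x$ on the unit circle, and at each scale take the disc nearest to $x$. With probability at least $1-Ce^{-\kappa\ell}$, at least $\kappa\ell$ of these discs contain an active zero with $1/C\le O_i\le C$.

The proof is in Appendix A.

*3) Decoupling.* For active $i\ne j$ let $J_{ij}=\log\delta(z_i,z_j)$, and let $J_{ii}=0$. Write $z_i=(1-h_i)\omega_i$. Points in distinct discs have $\delta\ge\kappa$, so

$$|J_{ij}|\le C\big(1-\delta(z_i,z_j)^2\big)\le\frac{Ch_ih_j}{(h_i+h_j+|\omega_i-\omega_j|)^2}.$$

Summing over the active zeros at scale $h$ gives at most $Ch_i/(h_i+h)$. Therefore

$$\sum_j|J_{ij}|\sqrt{h_j/h_i}\le C\sum_h\frac{\sqrt{h_ih}}{h_i+h}\le C,$$

and Schur's test gives $\|J\|\le C_0$ for an absolute constant $C_0$.

Let $S=(J+C_0I)^{1/2}$, let $\sigma_{\rm a}$ be the vector of active signs, and let $\xi$ be an independent real standard Gaussian vector. Let $\mathcal F$ consist of all folded zeros, all inactive signs, and $S\sigma_{\rm a}+\xi$.

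The quadratic term in the log-likelihood of this last observation cancels the term $\frac12\sigma_{\rm a}^TJ\sigma_{\rm a}$ in the logarithm of (6), up to a constant. The active signs are therefore independent given $\mathcal F$, and Lemma 2 applies conditionally. By Bayes' rule, the posterior odds of the opposite of $\sigma_i$ against its true value are

$$\tilde O_i=O_i\exp\big(-2\sigma_i(S\xi)_i-2C_0\big).$$

In Lemma 2 we thus have $p_i(1-p_i)=\tilde O_i/(1+\tilde O_i)^2$.

*4) Completing the bound.* Fix $m$ and apply Lemma 3 at $x_m$. Suppose it supplies $n\ge\kappa\ell$ zeros. Given $B$, the corresponding entries of $S\xi$ have covariance at most $2C_0I$. Their squares sum to at most $Cn$, except with probability $e^{-n}$. At least half of these zeros then have $p_i(1-p_i)\ge\kappa$.

Each also has $|x_m-\omega_i|\le Ch_i$, so $|\beta_{z_i}(x_m)-1|\ge\kappa$ by (4). It follows that

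$$\mathrm E\,\Pi_m\le Ce^{-\kappa\ell}\le CN_b^{-3\gamma}$$

for some $\gamma\in(0,1/8]$. By Markov's inequality, $\sum_m\Pi_m\le MN_b^{-3\gamma/2}$ except with probability $CN_b^{-3\gamma/2}$.

By (5), $\Theta$ has row sums at most $CMN_b^{-1/4}\log N_b$, and each scale contributes at most $C\log N_b$ to a column sum. Thus $\|\Theta\|^2\le CMN_b^{-1/4}\log^3N_b$. Lemma 2 now proves part (b). ∎

Part (b) has a consequence for one-dimensional phase retrieval that holds regardless of computation.

**Corollary 1.** Under the Gaussian prior, every unit vector $\hat b$ computed from $|B|$ on the whole unit circle satisfies $\mathrm E|\hat b^Hb|^2\le CN_b^{-\gamma}\log(2N_b)$.

*Proof.* The side information above determines $|B|$ on the circle. Apply (2) with $M=N_b$, $k=1$ and $v=|g|\circ H\hat b/M$, and use $\mathrm E\|g\|_\infty^2\le C\log(2N_b)$. ∎

## IV. Measurement Bounds

In Theorems 2 and 3, the model is that of Section II-A, and the prior on $b$ has phase dimension at least $N_e$.

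### A. Matrix-Vector Algorithms

**Theorem 2.** There are absolute constants $\kappa_0,C>0$ such that, if $\nu>0$, $T\ge1$ and $T\log(2+2N_b/\nu)\le\kappa_0K$, every $T$-query estimator satisfies

$$\mathrm E\{\mathrm{NMSE}\}\ge1-C\left(\sqrt{\frac{TM\log M}{KN_e}}+\frac{T^{3/2}M}{\sqrt{N_c}}+\frac1{N_e}\right).$$

The proof is in Appendix B.

### B. Polynomial Estimators

**Theorem 3.** For every $\nu\ge0$ and $D\ge1$, every degree-$D$ estimator satisfies

$$\mathrm E\{\mathrm{NMSE}\}\ge1-\frac{16D^{3/2}M}{R\sqrt{N_e}}-\frac1{N_e}-\frac1{\sqrt{N_c}}.$$

The proof is in Appendix C.

### C. Achievability

Standard thresholding and spectral estimators give the following comparison, proved in Appendix D.

**Proposition 1.** Fix unit vectors $b,c$, with $c$ $K$-sparse and $\|Hb\|_\infty^2\le\mu$. Let $\nu\le1$ and $\Lambda=\log(2MN_c)$. There are estimators, given $K$ and $\mu$, that achieve $\mathrm{NMSE}\le C\mu\Lambda^3M_*/M$ with probability at least $1-C/\Lambda$, where

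(a) $M_*=N_b+K$, using exhaustive search;

(b) $M_*=N_b+K+R\sqrt{N_b}$, in polynomial time;

(c) $M_*=N_bK$, in polynomial time with two queries.

One can take $\mu=2$ under the flat prior, and $\mu=C\log M$ with high probability under the Gaussian prior.

## V. Example Scalings

### A. Long Signals

Let $N_b=K=n$ and $N_c=n^5$, with $D,T\le n^{o(1)}$ and $n^{-O(1)}\le\nu\le1$. The table lists the numbers of measurements for any fixed target NMSE in $(0,1)$, omitting factors $n^{o(1)}$.

| Estimator class | Necessary, Gaussian prior | Necessary, flat prior | Sufficient, either prior |
|---|---|---|---|
| Degree $D$ | $n^{1+\gamma/2}$ | $n^{3/2}$ | $n^{3/2}$, by a polynomial-time estimator |
| $T$ queries | $n^{1+\gamma}$ | $n^2$ | $n^2$, by two queries |

Exhaustive search needs only $n^{1+o(1)}$ measurements. The additive law is therefore attainable in principle, but neither class attains it under either prior. Under the flat prior, the version of P-BiG-AMP in Section II-B, run for $n^{o(1)}$ iterations, needs the same product scaling $N_bK$ that appears in the SparseLift guarantee.

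### B. Short Signals

If $N_c=2M$, as in the experiment of [1], then $R\sqrt{N_b}\le\sqrt{2MN_b}$. Proposition 1(b) then succeeds once $M$ exceeds $\mu^2(N_b+K)$ by logarithmic factors. Thus the additive law is attainable at that aspect ratio, up to logarithms, and an experiment there does not probe the term $K\sqrt{N_b}$.

## VI. Conclusion

For complex Gaussian sensing with DFT gains, neither low-degree estimators nor algorithms with few matrix-vector products attain the additive law in general. For the flat prior, our lower bounds match simple polynomial-time estimators up to logarithms in the regimes stated above. For the Gaussian prior, we proved a polynomial gap but did not determine its exponent. It also remains open to extend Theorem 2 to noiseless data and to $N_c\lesssim M^2$.

## Appendix A: Proof of Lemma 3

The zeros and (7) are invariant under scaling, so take the coefficients of $B$ i.i.d. $\mathcal{CN}(0,1)$. Let $w_k$ be the center of the chosen disc at scale $h_k=\Gamma^{-k}$, and define

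$$F_k(\zeta)=\sqrt{h_k}\,B(w_k+h_k\zeta),\qquad F_k^\#(\zeta)=\sqrt{h_k}\,B^\#(w_k+h_k\zeta).$$

Summing a geometric series gives, for $|\zeta|,|\zeta'|\le1/2$,

$$\big|\mathrm E\,F_k(\zeta)\overline{F_l(\zeta')}\big|\le2\Gamma^{-|k-l|/2}. \tag{8}$$

The same holds for $F^\#$. By Cauchy's estimate, it also holds for first derivatives at zero, with a larger constant.

*Values at the centers.* The triples $\big(F_k(0),F_k'(0),\overline{F_k^\#(0)}\big)$ are complex-linear in the coefficients, and hence jointly circular Gaussian. After rotating the second coordinate by a phase, the covariance of each triple converges, uniformly in $k$, to

$$\begin{bmatrix}1/2&1/4&0\\1/4&1/4&0\\0&0&1/2\end{bmatrix}\succ0.$$

Indeed, truncating the geometric series at degree $d$ causes errors of at most $N_b^Ce^{-\kappa\sqrt{N_b}}$. The same bound holds for every covariance between a third coordinate and a first or second one. By (8), for $\Gamma$ large enough, the covariance of all $3\ell$ variables lies between $\kappa I$ and $CI$.

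Write this vector as the sum of a $\mathcal{CN}(0,\kappa I)$ vector and an independent Gaussian remainder. Except with probability $e^{-\ell}$, the remainder has squared norm at most $C\ell$. At least half of its triples then have norm at most $C$.

For $0<\epsilon<1/20$, call $k$ *good* if

$$|F_k(0)|\le\epsilon,\qquad1\le|F_k'(0)|\le2,\qquad1\le|F_k^\#(0)|\le2.$$

Given the remainder, the indices with bounded triples are good independently. Each has probability at least $8\kappa_1\epsilon^2$, where $\kappa_1$ does not depend on $\epsilon$. By Chernoff's bound, at least $2\kappa_1\epsilon^2\ell$ indices are good, except with further probability $e^{-\kappa_1\epsilon^2\ell/2}$.

*Values near the centers.* Let $m_k=\sup_{|\zeta|\le1/4}(|F_k|+|F_k^\#|)$. By Cauchy's formula, $m_k^2$ is at most $C$ times the average of $|F_k|^2+|F_k^\#|^2$ over $|\zeta|=1/2$. For each such $\zeta$, (8) bounds the covariance of $(F_k(\zeta))_k$ by $CI$, and likewise for $F^\#$. Jensen's inequality and Cauchy–Schwarz then give

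$$\mathrm E\exp\Big(\kappa\sum_{k\in I}m_k^2\Big)\le2^{|I|}$$

for every set $I$ of scales. Put $j=\lceil\kappa_1\epsilon^2\ell\rceil$. The probability that $j$ or more indices have $m_k>\epsilon^{-1/2}$ is at most

$$\binom\ell j\big(2e^{-\kappa/\epsilon}\big)^j\le\big(C\epsilon^{-2}e^{-\kappa/\epsilon}\big)^j\le2^{-j},$$

once $\epsilon$ is a small enough constant. So, with probability at least $1-Ce^{-\kappa\ell}$, at least $\kappa_1\epsilon^2\ell$ good indices have $m_k\le\epsilon^{-1/2}$.

*Locating a zero.* For such an index, $F_k'$ and $F_k^\#$ differ from their central values by at most $C\sqrt\epsilon\le1/4$ on $|\zeta|\le2\epsilon$. On the boundary of that disc,

$$|F_k(\zeta)-F_k'(0)\zeta|\le3\epsilon/2<|F_k'(0)\zeta|.$$

By Rouché's theorem, $F_k$ has exactly one zero inside. The function $F_k^\#$ has none there. The folded zeros are the zeros of $BB^\#$ in the unit disc, so this zero is the one nearest $w_k$, and it is active. Its sign is $1$, and (7) becomes

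$$O_i=\frac{h_k^2}{(1-|z_i|^2)^2}\,\frac{|F_k^\#|^2}{|F_k'|^2}\in[1/C,C].\qquad∎$$

## Appendix B: Proof of Theorem 2

We may assume that $M$ is large and $N_c\ge M^2$, since otherwise the bound is vacuous. Then $R\ge K/\sqrt2$.

Use (3) with $\eta^2=\min\{1/2,\nu/(2N_b)\}$. Fix $\mathcal F$ satisfying (2), and $t$ satisfying $\|t\|^2\le2M$ and $\|t\|_\infty^2\le2\log M$. This excludes probability at most $C/N_e$. Now $s=\bar u\circ t$ is independent of $c$, and

$$\mathrm E\,ss^H\preceq(2M\log M/N_e)\,I. \tag{9}$$

*1) Law of one response.* Let $\mathcal V$ and $\mathcal U$ be the spans of the earlier left queries $v$ and right queries $q$. We may take each new query to be a unit vector orthogonal to its span. Its new information is the *response* $\xi=A'^Hv$ or $\xi=A'q$, where $A'=P_{\mathcal V}^\perp AP_{\mathcal U}^\perp$. Let $Q$ be the law of the responses when $A$ is unconditioned. Under $Q$, given the past, $A'$ is standard Gaussian on its subspace.

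Given $(s,c)$, the law of $A$ is tilted by $\exp(-\|s-\alpha Ac\|^2/\eta^2)$. Define

$$\tau^2=1-\alpha^2\|P_{\mathcal U}c\|^2,\quad\tilde c=\frac{\alpha P_{\mathcal U}^\perp c}\tau,\quad\tilde s=\frac{P_{\mathcal V}^\perp(s-\alpha AP_{\mathcal U}c)}\tau.$$

Given also the past, $A'$ is standard Gaussian conditioned on $A'\tilde c+(\eta/\tau)w''=\tilde s$, with $w''$ standard Gaussian. Note that $\|\tilde c\|^2+\eta^2/\tau^2=1$.

The likelihood ratio of the next response is therefore $p(\zeta=a\mid\xi)/p(\zeta=a)$, where $\zeta$ is a standard Gaussian formed from $\xi$ and independent noise:

- for a left query, $\zeta=\xi^H\tilde c+\text{noise}$ and $a=v^H\tilde s$;
- for a right query, $\zeta=(q^H\tilde c)\xi+\text{noise}$ and $a=\tilde s$.

Take a second signal $c'$ with the same $s$. The conditional $Q$-mean of the product of the two ratios is the joint density of $(\zeta,\zeta')$ at $(a,a')$, divided by the product of its marginals. The Gaussian density formula bounds this by

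$$(1-r^2)^{-k}\exp\big(r(\|a\|^2+\|a'\|^2)\big). \tag{10}$$

For a left query, $k=1$ and $r=|\tilde c^H\tilde c'|$. For a right query, $k\le M$ and $r=|q^H\tilde c||q^H\tilde c'|$.

*2) Stopping.* Let $\epsilon=1/(TM)$. Call a step *safe* for $(s,c)$ if, with its query included in the spans,

$$\|P_{\mathcal V}s\|^2\le\kappa_0K,\qquad\|P_{\mathcal U}c\|^2\le\epsilon,$$

and all earlier right responses have squared norm at most $9M$. Safety is decided before the response is drawn.

Let $L_{s,c}$ be the product of the likelihood ratios before the first unsafe step. Let $\tilde P$ draw $(s,c)$ from its law and then draw responses from $L_{s,c}\,dQ$. This probability measure agrees with the true one on the event that all steps are safe.

At a safe step, $\tau^2\ge1/2$ and $\|P_{\mathcal V}^\perp AP_{\mathcal U}c\|\le\sqrt{9TM\epsilon}=3$. Hence $\|\tilde s\|^2\le CM$. Consider the steps before either $c$ or $c'$ stops, and let $\rho=c'^Hc$.

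For right queries, the values of $r$ sum to at most $2\epsilon$. Their factors (10) have product at most $e^{CM\epsilon}\le C$.

For left queries, $r\le2(|\rho|+\epsilon)$, and the values $|a|^2+|a'|^2$ sum to at most $C(\kappa_0K+T)$. Also $r\le1-\eta^2$, so convexity gives

$$-\log(1-r^2)\le-\log(1-r)\le2r\log\eta^{-2}.$$

By the hypothesis on $T$, these factors have product at most $\exp(C\kappa_0K(|\rho|+\epsilon))$.

After either signal stops, the conditional mean of the product of ratios is one. Dividing $L_{s,c}L_{s,c'}$ by the product of all these conditional means gives the final value of a mean-one martingale. Since $K\epsilon\le1$, a small enough $\kappa_0$ yields

$$\mathrm E_Q\{L_{s,c}L_{s,c'}\}\le Ce^{R|\rho|/2}.$$

Use $e^x\le2\cosh x$, expand, and apply Lemma 1. This gives $\mathrm Ee^{R|\rho|/2}\le C$ and $\mathrm E|\rho|^2e^{R|\rho|/2}\le C/N_c$. Thus, for every $s$,

$$\mathrm E_Q(\mathrm E_cL_{s,c})^2\le C,\qquad\mathrm E_Q\big\|\mathrm E_c\{L_{s,c}\,cc^H\}\big\|_F^2\le C/N_c. \tag{11}$$

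*3) Probability of stopping.* Now let $\mathcal V,\mathcal U$ be the final spans. Under $Q$ they are independent of $s$. By (9), Markov's inequality, (11) and Cauchy–Schwarz,

$$\tilde P\{\|P_{\mathcal V}s\|^2>\kappa_0K\}\le C\sqrt{TM\log M/(KN_e)}.$$

For any positive semidefinite $Z$ determined by the responses, (11) also gives

$$\mathrm E_{\tilde P}\{c^HZc\}\le C\sup\|Z\|_F/\sqrt{N_c}. \tag{12}$$

Taking $Z=P_{\mathcal U}$ shows that $\tilde P\{\|P_{\mathcal U}c\|^2>\epsilon\}\le CT^{3/2}M/\sqrt{N_c}$.

Under $\tilde P$, each right response is conditionally Gaussian, with covariance at most $I$ and mean of norm at most $C\sqrt{M\epsilon}\le C$. The probability that any has squared norm above $9M$ is at most $Te^{-M}\le C/N_e$. These three bounds control the probability of an unsafe step.

*4) Estimation error.* Take $Z=\hat X^T\overline{\hat X}/\|\hat X\|_F^2$, or $Z=0$ if $\hat X=0$. Then $\|Z\|_F\le1$. Optimizing the scale of $\hat X$ shows that $\mathrm{NMSE}\ge1-c^HZc$. Apply (12) and add the probabilities of the excluded events. ∎

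## Appendix C: Proof of Theorem 3

Use (3) with $\eta=0$, and fix $\mathcal F$ satisfying (2). Let $Q$ now be the standard Gaussian law of $A$, and let $\|\cdot\|_Q$ be its $L^2$ norm, with the Frobenius norm for matrix values. Put

$$a_0=M\sqrt{D/N_e},\qquad\theta=4Da_0/R.$$

We may assume $\theta\le1/4$.

*1) Hermite expansion.* Let $\mathsf H_{pq}$ be the orthonormal complex Hermite polynomials on $\mathbb C^M$, with leading monomial proportional to $s^p\bar s^q$. We use two standard properties. First, $\mathsf H_{pq}(\bar u\circ t)=\bar u^pu^q\mathsf H_{pq}(t)$. Second, with $\rho=c'^Hc$,

$$\mathrm E_Q\big\{\mathsf H_{pq}(Ac)\overline{\mathsf H_{p'q'}(Ac')}\big\}=1_{\{(p,q)=(p',q')\}}\,\rho^{|p|}\bar\rho^{|q|}.$$

For a polynomial $f$, we have $\mathrm E\{f(A)\mid Ac=s\}=\sum_{k\le\deg f}\mathrm E_Q\{fL_k\}$, where

$$L_k=\sum_{|p|+|q|=k}\overline{\mathsf H_{pq}(s)}\,\mathsf H_{pq}(Ac)$$

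is real and lies in the $k$th Gaussian chaos. Substitute $s=\bar u\circ t$, and average over $(b,c)$ given $\mathcal F$ to define $\psi_k=\mathrm E\{L_k\}$ and $\Psi_k=\mathrm E\{bc^TL_k\}$.

Let $(b',c')$ be a conditionally independent copy of $(b,c)$, and put $v=u\circ\bar u'$. The two properties give

$$\mathrm E_t\mathrm E_Q\{L_kL_k'\}=\sum_{i+j=k}\rho^i\bar\rho^jG_i\overline{G_j},\qquad G_j\triangleq\sum_{|p|=j}v^p. \tag{13}$$

Let $a=\max\{|u'^Hu|,\sqrt M\}$. Then $|\sum_mv_m^k|\le a^k$ for all $k\ge1$. Since

$$\sum_jG_jz^j=\exp\Big(\sum_{k\ge1}\frac{z^k}k\sum_mv_m^k\Big),$$

comparing coefficients with $(1-az)^{-1}$ gives $|G_j|\le a^j$. By (2) and $N_e\le M$, we have $\mathrm Ea^k\le2a_0^k$ for even $k\le2D$. Hölder's inequality extends this to odd $k<2D$.

The law of $\rho$ is rotation invariant and independent of $(b,b')$. Only terms with $i=j$ survive when we average (13). Thus $\psi_k=0$ for odd $k$, and Lemma 1 gives

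$$\mathrm E_t\|\psi_{2j}\|_Q^2\le2(j!)^2(a_0/R)^{2j}. \tag{14}$$

For $\Psi_k$, we first multiply (13) by $(b'^Hb)\rho$, and only terms with $j=i+1$ survive. Let $\Psi=\sum_{k\le D}\Psi_k$. Using $(i+1)!\le D^i$ for $i<D$, and $a_0\le R/16\le\sqrt{N_c}/16$,

$$\mathrm E_t\|\Psi\|_Q^2\le\sum_{2i+1\le D}\mathrm E|\rho|^{2i+2}\,\mathrm Ea^{2i+1}\le\frac{2a_0}{N_c}\sum_{i\ge0}(\theta/4)^{2i}\le\frac1{2\sqrt{N_c}}. \tag{15}$$

*2) Comparison of norms.* If $\deg f\le D$ and $\psi$ lies in the $k$th chaos, then

$$\big|\mathrm E_Q\{|f|^2\psi\}\big|\le\frac{(4D)^{k/2}}{\sqrt{k!}}\,\|\psi\|_Q\|f\|_Q^2. \tag{16}$$

To see this, use real standard Gaussian coordinates. The symmetric coefficient tensor of $\psi$ has Frobenius norm $\|\psi\|_Q/\sqrt{k!}$. Gaussian integration by parts expresses the expectation as the contraction of this tensor with $\mathrm E_Q\nabla^k(f\bar f)$. The product rule gives $2^k$ terms. Each has norm at most $D^{k/2}\|f\|_Q^2$, by Cauchy–Schwarz and the bound $\mathrm E_Q\|\nabla^jf\|_F^2\le D^j\|f\|_Q^2$. This proves (16).

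Define $\Xi=\sum_{k=1}^{2D}(4D)^{k/2}\|\psi_k\|_Q/\sqrt{k!}$. By (14), $\mathrm E_t\Xi\le\sum_{j\ge1}\theta^j\le2\theta$. Hence $\Xi\le1/2$ except with probability $4\theta$. For such $t$, (16) shows that

$$\mathrm E\{|f(A)|^2\mid\mathcal F,t\}\ge\tfrac12\|f\|_Q^2$$

simultaneously for all $f$ of degree at most $D$.

*3) Estimation error.* For those $t$,

$$\mathrm E\{\mathrm{NMSE}\mid\mathcal F,t\}\ge1-2\|\hat X\|_Q\|\Psi\|_Q+\tfrac12\|\hat X\|_Q^2\ge1-2\|\Psi\|_Q^2.$$

The excluded values of $(\mathcal F,t)$ have probability at most $1/N_e+4\theta$, and the error is nonnegative there. Averaging and applying (15) completes the proof. ∎

## Appendix D: Proof of Proposition 1

We may assume that $\mu\Lambda^3M_*/M$ is below a small constant, since otherwise $\hat X=0$ suffices. Let $s=Ac$ and

$$Y=M^{-1}H^H\mathrm{Diag}(y)\bar A,\qquad\Sigma=M^{-2}H^H\mathrm{Diag}(|y|^2)H.$$

Conditioning on $(s,y)$ gives $Y=b_1c^T+W$, where $b_1=M^{-1}H^H(y\circ\bar s)$ and $W=W_0(I-\bar cc^T)$. The columns of $W_0$ are i.i.d. $\mathcal{CN}(0,\Sigma)$.

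The variables $y_m\bar s_m$ are independent, with means $g_m$ and variances $|g_m|^2+\nu$. Since $H^HH=MI$, we get $\mathrm E\|b_1-b\|^2\le2N_b/M$. All bounds below hold together with probability at least $1-C/\Lambda$, by Markov's inequality, standard Gaussian tail bounds and union bounds.

First, $\|\Sigma\|\le\|y\|_\infty^2/M\le\phi\triangleq C\mu\Lambda/M$. Next, for all column sets $J$ with $|J|\le2K$,

$$\|Y_J-bc_J^T\|\le\|b_1-b\|+\|W_J\|\le e\triangleq C\sqrt{\phi\Lambda(N_b+K)}. \tag{17}$$

*(a)* Minimize $\max_{|J|\le2K}\|(Y-\hat X)_J\|$ over matrices of rank at most one with at most $K$ nonzero columns. By (17), the error has spectral norm at most $2e$. Its rank is at most two, so $\mathrm{NMSE}\le8e^2$.

*(b)* For $|J|=K$, the best rank-one approximation of $Y_J$, padded with zeros, has $\mathrm{NMSE}\le8e^2+\|c_{J^c}\|^2$. It remains to choose $J$.

If $K^2\le N_c$, take the $K$ columns of largest norm. Column $j$ of $W$ is $\mathcal{CN}(0,(1-|c_j|^2)\Sigma)$, so uniformly in $j$,

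$$\|Y_j\|^2-\operatorname{tr}\Sigma=|c_j|^2\big(\|b_1\|^2-\operatorname{tr}\Sigma\big)+O\big(|c_j|\sqrt{\phi\Lambda}+\phi\Lambda\sqrt{N_b}\big).$$

The coefficient of $|c_j|^2$ is at least $1/2$. Every $j$ with $|c_j|^2\ge C\phi\Lambda\sqrt{N_b}$ thus outranks all columns outside the support and is selected. Hence $\|c_{J^c}\|^2\le C\phi\Lambda K\sqrt{N_b}$.

If $K^2>N_c$, let $p$ be a top unit eigenvector of $YY^H-(N_c-1)\Sigma$. Since $W\bar c=0$, we have $YY^H=b_1b_1^H+WW^H$. Wishart concentration gives

$$\|WW^H-(N_c-1)\Sigma\|\le C\phi\Lambda\big(\sqrt{N_bN_c}+N_b\big).$$

So $p$ is within $e'=C(e+\phi\Lambda\sqrt{N_bN_c})$ of $b$, up to phase. By (17), $p^HY$ is within $Ce'$ of $c^T$ on every set of $2K$ coordinates, up to a common phase. Taking $J$ to index its $K$ largest entries gives $\|c_{J^c}\|\le Ce'$.

In both cases, $\mathrm{NMSE}\le C\phi\Lambda M_*$.

*(c)* Draw $p$ uniformly from the unit sphere of $\mathbb C^{N_b}$, and compute $p^HY$ with one query. We have $|p^Hb_1|^2\ge1/(2N_b\Lambda)$ and $\|p^HW\|_\infty\le C\sqrt{\phi\Lambda}$. Keep the $K$ largest entries of $p^HY$ and normalize. The resulting $\hat c$ is within $C\Lambda\sqrt{\phi N_bK}$ of $c$, up to phase. A second query gives $\hat X=Y\overline{\hat c}\,\hat c^T$. By (17), its NMSE is at most $C\phi\Lambda^2N_bK$. ∎

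## References

[1] J. T. Parker and P. Schniter, "Parametric bilinear generalized approximate message passing," arXiv:1508.07575, 2015.

[2] S. Ling and T. Strohmer, "Self-calibration and biconvex compressive sensing," *Inverse Problems*, vol. 31, 115002, 2015.

[3] A. Flinth, "Sparse blind deconvolution and demixing through $\ell_{1,2}$-minimization," arXiv:1609.06357, 2016.

[4] K. Lee, Y. Li, M. Junge, and Y. Bresler, "Blind recovery of sparse signals from subsampled convolution," arXiv:1511.06149, 2015.

[5] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inform. Theory*, 2015.

[6] C. Schülke, P. Schniter, and L. Zdeborová, "Phase diagram of matrix compressed sensing," *Phys. Rev. E*, 2016.

[7] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," arXiv:2005.08099, 2020.

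[8] G. Arpino and R. Venkataramanan, "Statistical-computational tradeoffs in mixed sparse linear regression," arXiv:2303.02118, 2023.

[9] M. Lou, G. Bresler, and A. Pananjady, "Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs," arXiv:2510.07250, 2025.

[10] I. M. Johnstone and A. Y. Lu, "On consistency and sparsity for principal components analysis in high dimensions," *J. Amer. Statist. Assoc.*, 2009.

[11] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "Subexponential-time algorithms for sparse PCA," arXiv:1907.11635, 2019.

[12] T. Bendory, R. Beinert, and Y. C. Eldar, "Fourier phase retrieval: Uniqueness and algorithms," arXiv:1705.09590, 2017.

[13] J. M. Hammersley, "The zeros of a random polynomial," in *Proc. Third Berkeley Symp. Math. Statist. Probab.*, 1956.

[14] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, 2019.

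[15] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[16] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[17] A. Carpentier, S. M. Giancola, C. Giraud, and N. Verzelen, "Low-degree lower bounds via almost orthonormal bases," preprint, 2025.
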